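# Short Proofs for OKRidge: Optimal k-Sparse Ridge Regression by Completing Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The OKRidge algorithm of Liu, Rosen, Zhong and Rudin certifies optimality in sparse ridge regression through a saddle point formulation of the perspective relaxation. We derive this formulation from one quadratic identity that covers singular and nonsingular matrices together. We also give short proofs of the three accompanying theorems: the fast lower bound, the evaluation of the ADMM steps, and the beam-search guarantee. All four are proved at full strength, without conjugate duality, a minimax theorem, or a rearrangement lemma.

## 1 Introduction

Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, $\lambda_2\ge0$ and an integer $1\le k\le p$, sparse ridge regression is the problem

$$\min_\beta\ \|y-X\beta\|^2+\lambda_2\|\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le k.\tag{1}$$

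Liu et al. [1] solve it by branch-and-bound. Their main result, Theorem 3.1, turns the dual of the perspective relaxation into a saddle point problem that supplies lower bounds. Their Theorems 3.2 and 3.3 show how to compute these bounds, and Theorem 3.4 controls the upper bound found by beam search.

The original proofs solve each inner optimization problem and substitute the solution back. We instead write the relevant difference of objective values in a form whose sign is visible. We keep the theorem numbers of [1]. Our contributions are the following.

(1) We prove the saddle point theorem by one change of variables and one completed square. This also describes all optimal solutions.

(2) We obtain the validity of the lower bound and its fast version from one sum of squares, and we verify the ADMM steps directly.

(3) We prove the beam-search guarantee by adding up the gains of explicit coordinate moves. The gradient cancels from the resulting identity, so it never has to be estimated.

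## 2 Preliminary: The Dual of the Perspective Relaxation

Earlier work is discussed in Appendix A. Put $H=X^TX+\lambda_2I$ and $b=X^Ty$. Up to a constant, the objective in (1) is

$$L(\beta)=\beta^TH\beta-2b^T\beta.$$

For the lower bounds, fix $\lambda\in[0,\lambda_{\min}(X^TX)]$ and let

$$Q=X^TX-\lambda I\succeq0,\qquad\mu=\lambda_2+\lambda,\qquad\|x\|_Q^2=x^TQx.$$

Thus $H=Q+\mu I$. The formulas of [1] divide by $\mu$, so $\mu>0$ throughout Section 3.1. The matrix $Q$ may be singular.

Let $Z=\{z\in[0,1]^p:\sum_jz_j\le k\}$. The dual problem considered in [1] is

$$\max_cD(c),\qquad D(c)=\inf_{\beta\in\mathbb R^p,\,z\in Z}F(\beta,z,c),\tag{2}$$

where

$$F(\beta,z,c)=\|\beta\|_Q^2-2b^T\beta+\mu\sum_j\Big(\beta_jc_j-\frac{c_j^2}{4}z_j\Big).$$

We write $\mathrm{Top}_k(x^2)$ for the sum of the $k$ largest numbers $x_j^2$, and $\mathrm{Bottom}_{p-k}(x^2)$ for the sum of the others. Note that $\mathrm{Top}_k(x^2)=\max_{z\in Z}\sum_jz_jx_j^2$.

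## 3 Methodology

This section states the results and the idea behind each. Complete proofs are in Appendix C.

### 3.1 Lower Bounds

#### The Saddle Point Formulation

Set $r(\gamma)=b-Q\gamma$ and

$$S(\gamma,z)=-\|\gamma\|_Q^2-\frac1\mu\sum_jz_j\,r_j(\gamma)^2.$$

The saddle point problem is

$$\max_\gamma h(\gamma),\qquad h(\gamma)=\min_{z\in Z}S(\gamma,z).\tag{3}$$

**Theorem 3.1.** *Problems (2) and (3) are equivalent under $c(\gamma)=2r(\gamma)/\mu$. More precisely, $D(c(\gamma))=h(\gamma)$ for every $\gamma$, and $D(c)=-\infty$ for every $c$ not of this form. The two maxima are equal and attained, and the optimal $c$ are exactly the images of the optimal $\gamma$.*

The idea is to parametrize all vectors $c$, using $\gamma$ and an extra variable in $\ker Q$. A single formula for $F$ then shows both values of $D$.

#### The Fast Lower Bound

**Theorem 3.2.** *For every $\gamma$ and every $k$-sparse $\beta$,*

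$$-\|\gamma\|_Q^2-\frac1\mu\|r(\gamma)\|^2\ \le\ h(\gamma)\ \le\ L(\beta).\tag{4}$$

*The left side is maximized by the ridge solution $\hat\gamma=\arg\min L$, and*

$$h(\hat\gamma)=L(\hat\gamma)+\mu\,\mathrm{Bottom}_{p-k}(\hat\gamma^2).\tag{5}$$

The reason is that $L(\beta)-S(\gamma,\mathbf 1_T)$ is a sum of squares whenever $T$ contains the support of $\beta$.

#### The ADMM Steps

Each ADMM iteration in [1] solves two subproblems, with step size $\rho>0$. In the notation of [1], their data are $s=b-p^t-q^t$ and $a=b-\theta^{t+1}-q^t$. Here $s$ and $a$ may be any vectors in $\mathbb R^p$.

**Theorem 3.3.** *(i) The vector $\gamma^+=(\frac2\rho I+Q)^{-1}s$ minimizes $\|\gamma\|_Q^2+\frac\rho2\|Q\gamma-s\|^2$.*

*(ii) Let $\kappa=2/(\rho\mu)$, and let $J$ index the $k$ largest $|a_j|$, with ties broken arbitrarily. Put $w_j=1+\kappa$ for $j\in J$ and $w_j=1$ otherwise. The minimizer of $\frac1\mu\mathrm{Top}_k(x^2)+\frac\rho2\|x-a\|^2$ is $x_j=\operatorname{sign}(a_j)\hat v_j$, where $\hat v$ solves the isotonic regression problem*

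$$\min_v\sum_jw_j\Big(v_j-\frac{|a_j|}{w_j}\Big)^2\quad\text{subject to}\quad v_i\ge v_l\ \text{ whenever }|a_i|\ge|a_l|.\tag{6}$$

*(iii) The vector $\hat v$ can be computed with $O(p)$ arithmetic operations and comparisons, even if $a$ is unsorted.*

For (ii) we write down the minimizer. Its signs and the order of its entries can be read from the formula.

### 3.2 Beam Search

Appendix B recalls beam search, the restricted smoothness parameter $M_1$, and the restricted strong convexity parameter $m_{2k}$.

**Theorem 3.4.** *Let $\beta^*$ solve (1), and let $\hat\beta$ be the output of beam search with any width $B\ge1$. Then*

$$L(\beta^*)\le L(\hat\beta)\le\big(1-e^{-m_{2k}/M_1}\big)L(\beta^*).\tag{7}$$

Move each coordinate of the current iterate, separately, a fraction $\eta=m_{2k}/M_1$ of the way to $\beta^*$. The gains add up to at least $\eta$ times the optimality gap, and at most $k$ of them are positive. So one move closes a fraction $\eta/k$ of the gap.

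## 4 Comparison with Earlier Proofs

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Saddle point formulation | A lemma on optimal $c$, stationarity in $\beta$, then substitution or a sandwich argument | Identity (9) |
| $h$ is a valid lower bound | Perspective reformulation, biconjugation, relaxation, exchange of min and max, then Theorem 3.1 | Identity (10) |
| Fast lower bound | Differentiation of the bound, then separate evaluations at $\hat\gamma$ | Identity (10) again |
| Isotonic step | Sign and order results from [7], successive reformulations, then an isotonic solver | Inequality (12) and a scalar equation |
| Beam-search guarantee | Exact line search, averaging of squared partial derivatives, then a second optimization to bound their sum | Identity (13) and a count of positive terms |

**Limitations.** The four results are those of [1], with small additions, and the contribution lies in the proofs. For the bare equivalence in Theorem 3.1, we use the same orthogonal decomposition as Lemma C.1 of [1]. The saving there is that one identity replaces both that lemma and the optimization argument after it.

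## 5 Conclusion

The guarantees behind OKRidge follow from a few quadratic identities, each checked by expansion. Beyond elementary linear algebra and continuity, the only outside result we use is linear-time median selection, and it is needed only for the operation count in Theorem 3.3(iii).

# Appendix

## A Related Work

**Lower Bound Calculation:** Problem (2) builds on the perspective dual of Atamtürk and Gómez [2]. Parametrizing the dual of a quadratic program by a primal vector goes back to Dorn [3], and minimizing a singular quadratic is textbook material [4, Appendix A.5]. Identity (9) applies these ideas to $F$. Later papers [5, 6] obtain safe bounds for general losses and box constraints through Fenchel duality and the conjugate of an implicitly defined regularizer. Identity (10) extends the strong convexity explanation that [1] gives at $\hat\gamma$ to every $\gamma$.

**Proximal Operators:** The function $\mathrm{Top}_k(x^2)$ is the square of the dual $k$-support norm [8]. The clipped weights in Appendix C.3 are due to McDonald, Pontil and Stamos [9], who use them for the proximal operator of the squared $k$-support norm. We check them directly on the dual side. Isotonic reductions appear in [1, 5]. The median search over breakpoints is Brucker's technique [10].

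**Greedy Methods:** The final recursion in Theorem 3.4 is the classical one of [12], used for regression in [13, 14, 15]. Rates involving only one-coordinate smoothness appear for matching pursuit in [17, 18]. The closest precedents for our argument are [16], which averages coordinate steps with weights taken from the target vector, and [15, Theorem 1], which uses coordinate moves toward a refitted solution. Comparing with a point on the segment to the optimum is also standard in coordinate descent [19]. We use the same fraction $\eta$ in every coordinate, which removes both the weights and the optimization over step sizes.

## B Background Concepts

**Restricted parameters.** Let $\Omega_s$ be the set of pairs $(x,x')$ for which $x$, $x'$ and $x'-x$ are all $s$-sparse. Put

$$R(x,x')=L(x')-L(x)-\nabla L(x)^T(x'-x).$$

As in [1], $M_1>0$ is any number with $R\le\frac{M_1}2\|x'-x\|^2$ on $\Omega_1$, and $m_{2k}$ is any number with $R\ge\frac{m_{2k}}2\|x'-x\|^2$ on $\Omega_{2k}$. Since $R(0,d)=d^THd$,

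$$H_{jj}\le\frac{M_1}2\ \text{ for all }j,\qquad d^THd\ge\frac{m_{2k}}2\|d\|^2\ \text{ if }\|d\|_0\le2k.\tag{8}$$

**Beam search.** A candidate is an index set $T$ together with a minimizer $\beta$ of $L$ among vectors supported in $T$. Stage $0$ has the single candidate $(\emptyset,0)$.

To form the next stage, each candidate ranks the indices $j\notin T$ by $\min_\alpha L(\beta+\alpha e_j)$ and proposes $T\cup\{j\}$ for its best $B$ indices. The proposed sets are refitted, duplicates are merged, and the $B$ candidates of least loss are kept. If fewer than $B$ choices exist at either step, all are taken.

Let $\beta^t$ be the best vector at stage $t$, so that $\hat\beta=\beta^k$. We use two properties, for $t<k$.

- **(B1)** The vector $\beta^t$ is $t$-sparse, and changing one of its nonzero coordinates cannot lower $L$. This holds because $\beta^t$ has been refitted.
- **(B2)** $L(\beta^{t+1})\le L(\beta^t+\alpha e_j)$ for all $j$ and $\alpha$. For $j\notin T$, this holds because the best extension of $\beta^t$ is proposed and refitting cannot raise its loss. Taking $\alpha=0$ gives $L(\beta^{t+1})\le L(\beta^t)$, which covers $j\in T$.

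## C Derivations and Proofs

### C.1 Proof of Theorem 3.1

**Theorem 3.1 (restated).** *$D(c(\gamma))=h(\gamma)$, and $D=-\infty$ elsewhere. The maxima in (2) and (3) are equal and attained, and their maximizers correspond.*

*Proof.* Since $Q$ is symmetric, $\mathbb R^p=\operatorname{range}Q\oplus\ker Q$. So every $c$ can be written as $c=\frac2\mu(r(\gamma)+u)$ with $Qu=0$. Substituting this and completing the square gives

$$F(\beta,z,c)=\|\beta-\gamma\|_Q^2+2u^T\beta-\|\gamma\|_Q^2-\frac1\mu\sum_jz_j\big(r_j(\gamma)+u_j\big)^2.\tag{9}$$

If $u=0$, the right side is $\|\beta-\gamma\|_Q^2+S(\gamma,z)$, so $D(c)=h(\gamma)$. If $u\ne0$, taking $\beta=\gamma-tu$ with $t\to\infty$ gives $D(c)=-\infty$. This proves the equivalence.

For attainment, note that $h$ is continuous, is invariant under translation by $\ker Q$, and satisfies $h(\gamma)\le-\|\gamma\|_Q^2$. As $Q$ is positive definite on its range, $h$ attains its maximum there. ∎

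### C.2 Proof of Theorem 3.2

**Theorem 3.2 (restated).** *The bounds (4) hold, $\hat\gamma$ maximizes their left side, and $h(\hat\gamma)$ is given by (5).*

*Proof.* If $\beta$ is supported in $T$, then

$$L(\beta)-S(\gamma,\mathbf 1_T)=\|\beta-\gamma\|_Q^2+\frac1\mu\sum_{j\in T}\big(\mu\beta_j-r_j(\gamma)\big)^2\ \ge\ 0,\tag{10}$$

because the cross terms on the right add up to $-2\beta^T(Q\gamma+r(\gamma))=-2b^T\beta$. Taking $T=\operatorname{supp}\beta$ gives the right inequality in (4). The left side of (4) is $S(\gamma,\mathbf 1)$, and the left inequality follows from

$$h(\gamma)=S(\gamma,\mathbf 1)+\tfrac1\mu\,\mathrm{Bottom}_{p-k}\big(r(\gamma)^2\big).$$

The normal equations $H\hat\gamma=b$ say that $r(\hat\gamma)=\mu\hat\gamma$. So (10), with $T=\{1,\dots,p\}$ and $\beta=\hat\gamma$, gives $S(\gamma,\mathbf 1)\le L(\hat\gamma)$, with equality at $\gamma=\hat\gamma$. At this point the last display becomes (5). ∎

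### C.3 Proof of Theorem 3.3

**Theorem 3.3 (restated).** *The first ADMM subproblem is solved by $\gamma^+$. The second is solved by attaching the signs of $a$ to the solution of (6), which can be found in linear time.*

*Proof.* **Part I.** We have $Q\gamma^+-s=-\frac2\rho\gamma^+$. Hence the linear terms cancel when $\gamma^+$ is replaced by $\gamma^++d$, and the objective changes by $\|d\|_Q^2+\frac\rho2\|Qd\|^2\ge0$.

**Part II.** After scaling, the objective is $f(x)=\kappa\,\mathrm{Top}_k(x^2)+\|x-a\|^2$. By changing signs of coordinates, we may assume $a\ge0$.

If $\|a\|_0\le k$, set $\tau=0$ and $z=\mathbf 1_{\operatorname{supp}a}$. Otherwise choose $\tau>0$ so that the numbers

$$z_j=\operatorname{median}\Big\{0,\ \frac{a_j/\tau-1}{\kappa},\ 1\Big\}$$

sum to $k$. This is possible because their sum moves continuously from $\|a\|_0$ to $0$ as $\tau$ increases. In both cases $z\in Z$, and we put

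$$x_j^*=\frac{a_j}{1+\kappa z_j}=\operatorname{median}\Big\{\frac{a_j}{1+\kappa},\ \tau,\ a_j\Big\}.\tag{11}$$

Here $x_j^*\ge\tau$ if $z_j>0$, and $0\le x_j^*\le\tau$ if $z_j<1$. So every $z'\in Z$ satisfies

$$\sum_j(z_j-z_j')(x_j^*)^2\ \ge\ \tau^2\sum_j(z_j-z_j')\ \ge\ 0.$$

Thus $\sum_jz_j(x_j^*)^2=\mathrm{Top}_k((x^*)^2)$. Completing the square gives, for every $x$,

$$f(x)\ \ge\ \kappa\sum_jz_jx_j^2+\|x-a\|^2\ =\ f(x^*)+\sum_j(1+\kappa z_j)(x_j-x_j^*)^2.\tag{12}$$

So $x^*$ is the unique minimizer of $f$.

By (11), $x_j^*$ is a nondecreasing function of $a_j$ that vanishes at $0$. Hence $x^*$ is nonnegative and feasible for (6). Up to a constant, the objective of (6) is

$$E(v)=\kappa\sum_{j\in J}v_j^2+\|v-a\|^2,$$

which equals $f(v)$ for nonnegative feasible $v$. If $v$ is feasible, so is its positive part $v_+$, and

$$E(v)\ge E(v_+)=f(v_+)\ge f(x^*)=E(x^*).$$

Since $E$ is strictly convex, $\hat v=x^*$.

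**Part III.** It suffices to find $\tau$ when $\|a\|_0>k$. As a function of $\sigma=1/\tau$, each $z_j$ is continuous, nondecreasing and piecewise affine, with at most two breakpoints.

Maintain an interval containing a solution of $\sum_jz_j=k$, starting with the interval from $0$ to the largest breakpoint. Store the sum of the terms with no interior breakpoint as one affine function. If $N$ interior breakpoints remain, find their median, which takes $O(N)$ comparisons [11]. Evaluate $\sum_jz_j$ there and keep a side containing a solution.

This round costs $O(N)$ and leaves at most $N/2$ interior breakpoints. When none remain, solve one linear equation. The total cost is $O(p)$. ∎

### C.4 Proof of Theorem 3.4

**Theorem 3.4 (restated).** *With $\eta=m_{2k}/M_1$, beam search satisfies $L(\beta^*)\le L(\hat\beta)\le(1-e^{-\eta})L(\beta^*)$.*

*Proof.* Let $\Delta_t=L(\beta^t)-L(\beta^*)$. Each $\beta^t$ is feasible, so $\Delta_t\ge0$, which gives the left inequality. We claim that

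$$\eta\Delta_t\le k(\Delta_t-\Delta_{t+1})\qquad(0\le t<k).$$

The right side is nonnegative by (B2), so we may assume $\eta>0$. Put $d=\beta^*-\beta^t$, which is $2k$-sparse, and define the gains

$$\delta_j=L(\beta^t)-L(\beta^t+\eta d_je_j).$$

With $g=2(H\beta^t-b)$, expansion gives $\delta_j=-\eta g_jd_j-\eta^2H_{jj}d_j^2$ and $\Delta_t=-g^Td-d^THd$. The terms in $g$ cancel, and (8) yields

$$\sum_j\delta_j-\eta\Delta_t=\eta\Big(d^THd-\eta\sum_jH_{jj}d_j^2\Big)\ \ge\ 0.\tag{13}$$

If $\beta_j^*=0$, then either $d_j=0$ or $\beta_j^t\ne0$, so $\delta_j\le0$ by (B1). At most $k$ other gains remain, and each is at most $\Delta_t-\Delta_{t+1}$ by (B2). This proves the claim.

It follows that $\Delta_{t+1}\le(1-\eta/k)\Delta_t\le e^{-\eta/k}\Delta_t$. Since $L(0)=0$, we obtain $\Delta_k\le e^{-\eta}\Delta_0=-e^{-\eta}L(\beta^*)$, which is the right inequality in (7). ∎
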